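# HOW MUCH MACHINERY DOES THE EXPIRE ORACLE INEQUALITY NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The EXPIRE estimator forecasts when a fact known to a language model will cease to hold. Its main guarantee is an oracle inequality for a penalized, interval-censored likelihood, together with a complexity bound for a low-rank hazard. We give a short proof of both parts from first principles. Viewing the likelihood as the probability of an event for independent coins bounds its log-increments by a sum over months. That sum is an expectation over a randomly chosen month, so one replacement argument handles both the sampling error and the complexity. The proof needs no ghost sample, covering number, entropy integral, or Khintchine inequality, and its single martingale estimate is written out. The conclusion is slightly stronger than the original: the constants are explicit, the coarsening and positivity assumptions are dropped, and the complexity bound has no logarithmic factor or dependence on the rank.

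## 1 INTRODUCTION

Facts stored in a frozen language model go out of date. Anonymous (2027), hereafter the source paper, models their remaining lifetimes by a monthly logistic hazard fitted to censored records grouped by subject. We take its Theorem 4.2, the estimation guarantee for that method, as the main theorem. Its other two theorems are a conditional-variance calculation and an instance of conformal risk control (Angelopoulos et al., 2024), and we do not revisit them. Theorem 4.2 asserts that, with probability at least $1-\eta$,

$$\mathcal R(\hat\vartheta)\le\inf_\vartheta\{\mathcal R(\vartheta)+\mathrm{Pen}(\vartheta)\}+C_1\mathfrak R_n+C_2\sqrt{\frac{\log(2/\eta)}{n}}+\varepsilon_{\rm opt}, \tag{1.1}$$

where $\mathfrak R_n$ is the empirical Rademacher complexity over $n$ subjects. For the rank-$q$ hazard it also asserts that, up to logarithms and the constants in its assumptions,

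$$\mathfrak R_n\lesssim\sqrt{D/n},\qquad D=q(d_p+K_s)+R_{\rm rel}(K_a+K_c)+p+1. \tag{1.2}$$

Two lines of work supply the usual tools. Rademacher risk bounds combine symmetrization with bounded differences (McDiarmid, 1989; Koltchinskii, 2001; Bartlett and Mendelson, 2002). We borrow from Bartlett et al. (2002) the device of concentrating a uniform deviation and its empirical penalty together. Contraction inequalities remove a Lipschitz loss from a Rademacher average (Ledoux and Talagrand, 1991). Meir and Zhang (2003) prove the scalar case by replacing one summand at a time. Vector versions add Khintchine's inequality (Cortes et al., 2016; Maurer, 2016) or stable laws (Zatarain-Vera, 2019). Maurer's argument is the closest to ours, and Lemma 3.2(iii) is its two-point step. Replacement is also standard in the study of convex order (Shaked and Shanthikumar, 2007), which Khribch and Chérief-Abdellatif (2026) use to obtain contraction without symmetrization. These tools are designed for general problems. The censored logistic likelihood needs only their most elementary parts.

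This note makes three simplifications. First, one product formula controls the loss under every censoring pattern. Second, sampling one record and one month from each subject turns the Lipschitz bound into an expectation, which makes Khintchine's inequality unnecessary and handles clustering at the same time. Third, the replacement argument used for (1.2) also gives the mean bound for (1.1), after which only one random variable must be concentrated.

## 2 CENSORED HAZARD ESTIMATION

Fix a horizon of $M$ months and write $\mathrm{sigm}(t)=(1+e^{-t})^{-1}$. A record $W$ contains covariates and one of two observations. Either the fact expired in $(L,R]$, with integers $0\le L<R\le M$, or it survived through month $C\in\{0,\dots,M\}$. For logits $f\in\mathbb R^M$, put $S_f(u)=\prod_{h\le u}\{1-\mathrm{sigm}(f_h)\}$. The likelihood $p_f(W)$ is $S_f(L)-S_f(R)$ in the first case and $S_f(C)$ in the second. The loss is $\ell_f(W)=-\log p_f(W)$.

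Each $\vartheta$ in a nonempty set $\Theta$ assigns logits $f_\vartheta(W)\in\mathbb R^M$ to a record through its covariates. Subject $j$ contributes a cluster $W_{j1},\dots,W_{jm_j}$. With $N=\sum_{j=1}^n m_j$ and $w_j=m_j/N$, define

$$g_j(\vartheta)=\frac1N\sum_{k=1}^{m_j}\ell_{f_\vartheta}(W_{jk}),\qquad \hat{\mathcal R}=\sum_j g_j,\qquad \mathcal R=\mathbb E\hat{\mathcal R},\qquad \mathfrak R_n=\mathbb E_\varepsilon\sup\sum_j\varepsilon_jg_j .$$

These are the cluster-level quantities in Appendix A.2 of the source paper. Unmarked suprema and infima run over $\Theta$, and $\varepsilon,\varepsilon_1,\varepsilon_2,\dots$ are uniform signs independent of each other and of everything else. Given a penalty $\mathrm{Pen}:\Theta\to[0,\infty)$, the estimator is any $\hat\vartheta$ satisfying

$$(\hat{\mathcal R}+\mathrm{Pen})(\hat\vartheta)\le\inf(\hat{\mathcal R}+\mathrm{Pen})+\varepsilon_{\rm opt}. \tag{2.1}$$

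For a record with relation $r\in\{1,\dots,R_{\rm rel}\}$, age $A$, anchor date $\tau$, history $x\in\mathbb R^p$, and representation $\tilde z\in\mathbb R^{d_p}$, the EXPIRE logit is

$$f_\vartheta(W)_h=\alpha_0+B_a(A+h)^\top\theta_r+B_c(\tau+h)^\top\xi_r+\beta^\top x+\tilde z^\top UV^\top B_s(h). \tag{2.2}$$

The spline vectors have dimensions $K_a,K_c,K_s$, and $U,V$ have $q$ columns. These four integers and $d_p$ are positive.

## 3 TWO ELEMENTARY COMPARISONS

The first comparison is between the losses of two logit vectors.

**Lemma 3.1.** *For every record $W$ and all $f,f'\in\mathbb R^M$,*

$$|\ell_f(W)-\ell_{f'}(W)|\le\|f-f'\|_1,\qquad 0\le\ell_f(W)\le\|f\|_1+M\log2 .$$

The second is between random functions. Here a random function takes finitely many values, each a bounded function on $\Theta$. Write $G\preceq G'$ if

$$\mathbb E\sup(H+G)\le\mathbb E\sup(H+G')\quad\text{for every bounded deterministic }H:\Theta\to\mathbb R .$$

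**Lemma 3.2.** *The relation $\preceq$ has the following properties.*

*(i) If $(G_j)_{j\le n}$ and $(G_j')_{j\le n}$ each have independent terms and $G_j\preceq G_j'$ for all $j$, then $\mathbb E\sup\sum_jG_j\le\mathbb E\sup\sum_jG_j'$.*

*(ii) Every random function $G$ satisfies $\mathbb EG-G\preceq2\varepsilon G$.*

*(iii) If $g$ is deterministic and $|g(\vartheta)-g(\vartheta')|\le\mathbb E|G(\vartheta)-G(\vartheta')|$ for all $\vartheta,\vartheta'$, then $\varepsilon g\preceq\varepsilon G$.*

Part (i) reduces each half of the theorem to a single subject. Part (ii) then handles the sampling error. Part (iii) replaces the subject's entire loss by a multiple of one randomly chosen logit.

## 4 THEORETICAL PROPERTIES

We assume independent clusters of size at most $B_{\rm cl}$ and logits bounded by $B_f$. For the model (2.2), feature and coefficient norms are also bounded by some $b\ge1$. Appendix A states these conditions as Assumptions 1 and 2. Both are contained in Assumption 3 of the source paper. Put $B_\ell=M(B_f+\log2)$.

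**Theorem 4.1.** *Suppose Assumption 1 holds, and let $\eta\in(0,1)$. With probability at least $1-\eta$, every $\hat\vartheta$ satisfying (2.1) obeys*

$$(\mathcal R+\mathrm{Pen})(\hat\vartheta)\le\inf(\mathcal R+\mathrm{Pen})+2\mathfrak R_n+4B_\ell\sqrt{\frac{2B_{\rm cl}\log(1/\eta)}{n}}+\varepsilon_{\rm opt}. \tag{4.1}$$

*If Assumption 2 also holds, then for every sample,*

$$\mathfrak R_n\le Mb^4\sqrt{\frac{5B_{\rm cl}(2R_{\rm rel}+3)}{n}}. \tag{4.2}$$

Since the penalty is nonnegative, (4.1) gives (1.1) with $C_1=2$ and $C_2=4B_\ell\sqrt{2B_{\rm cl}}$. Since $2R_{\rm rel}+3\le D$, (4.2) gives (1.2). Thus the whole of the original theorem follows, including unequal clusters, dependence within clusters, misspecification, and approximate optimization. The source paper's coarsening and positivity conditions matter for identifying the survival curve, but neither is needed here.

## 5 COMPARISON WITH EARLIER PROOFS

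Table 1 compares the argument with the original and with the shortest route we know through published results. We know of no other proof written for this particular theorem, so the middle column is our own assembly of the tools cited in Section 1.

Table 1: **What each proof requires** once its cited results are unpacked.

| Step | Source paper | Published tools | This note |
|---|---|---|---|
| Loss regularity | Telescoping, two censoring cases, positivity | Must be supplied separately | One product formula |
| Mean deviation | Ghost sample and exchangeability | Ghost sample and exchangeability | Replacement |
| Tail bound | Two bounded-difference estimates and a union bound | Bounded differences | One martingale estimate |
| Complexity | Nets, bilinear perturbation, entropy integral | Replacement, Khintchine, second moment | The same replacement, second moment |

The saving over the middle column is that Khintchine's inequality disappears and symmetrization becomes one line of an argument that is needed anyway. The martingale estimate is the classical one of Hoeffding (1963), Azuma (1967), and McDiarmid (1989), and we claim no novelty for it. A rank-free bound could also be obtained from Maurer (2016) together with Lemma 3.1. Covering arguments depend more mildly on $b$, so they can give smaller constants when the norms are large. Statement (1.2) leaves this dependence unspecified.

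Using only one-sided deviations also avoids a small gap in the original proof. Its symmetrization step identifies a supremum with absolute values with $\mathfrak R_n$, which is defined without them. For a class with one member and nonzero loss, the former has positive expectation while $\mathfrak R_n=0$. Theorem 4.1 shows that the stated result is unaffected.

## 6 CONCLUDING REMARKS

The EXPIRE oracle inequality rests on two features of the model: a censored observation is an event for $M$ independent coins, and the logit is linear once $UV^\top$ is treated as a single coefficient. The proof uses nothing about the event except that it is nonempty. It therefore applies unchanged when an expiration date is known only to lie in an arbitrary nonempty set of months.

## APPENDIX

## A THEORETICAL DETAILS AND PROOFS

### A.1 ASSUMPTIONS AND COMPARISON LEMMAS

As in the source paper, we condition on cluster sizes, covariates, and preprocessing. Each record then has finitely many possible outcomes. Every expectation below is therefore a finite sum, and no measurability condition is needed.

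**Assumption 1.** *The $n$ clusters are independent and $1\le m_j\le B_{\rm cl}$. For every $\vartheta\in\Theta$, every supported record, and every month, $|f_\vartheta(W)_h|\le B_f$.*

In particular, $\sum_jw_j^2\le\max_jw_j\le B_{\rm cl}/n$.

**Assumption 2.** *The logits have the form (2.2). For some $b\ge1$, each of $\alpha_0,\theta_r,\xi_r,\beta,U,V$ and each of $B_a,B_c,B_s,x,\tilde z$ has Euclidean or Frobenius norm at most $b$.*

*Proof of Lemma 3.1.* Toss independent coins $Y_1,\dots,Y_M\in\{-1,1\}$ with $\mathbb P(Y_h=y)=\mathrm{sigm}(yf_h)$. Then $p_f(W)$ is the probability that the first $+1$ occurs in $(L,R]$, or that none occurs by month $C$. In either case there is a nonempty set $E_W\subseteq\{-1,1\}^M$, not depending on $f$, such that

$$p_f(W)=\sum_{y\in E_W}\prod_{h=1}^M\mathrm{sigm}(y_hf_h).$$

The derivative of $\log\mathrm{sigm}$ lies in $(0,1)$. Replacing $f$ by $f'$ therefore multiplies each product, and hence the sum, by a factor between $e^{-\|f-f'\|_1}$ and $e^{\|f-f'\|_1}$. This is the first claim. For the second, take $f'=0$ and use $p_0(W)\ge2^{-M}$ and $p_f(W)\le1$. □

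*Proof of Lemma 3.2.* (i) Realize the two sequences independently of each other, and replace $G_j$ by $G_j'$ for $j=1,\dots,n$ in turn. At each step, condition on the other summands and take their sum as $H$. No step decreases the expected supremum.

(ii) Since $H+\mathbb EG-G$ is the average of $\mathbb E(H+2G)$ and $H-2G$,

$$\sup(H+\mathbb EG-G)\le\tfrac12\,\mathbb E\sup(H+2G)+\tfrac12\sup(H-2G).$$

The expectation of the right side is $\mathbb E\sup(H+2\varepsilon G)$.

(iii) For any bounded function $a$, averaging over the two signs gives

$$\mathbb E_\varepsilon\sup(H+\varepsilon a)=\tfrac12\sup_{\vartheta,\vartheta'}\bigl\{H(\vartheta)+H(\vartheta')+|a(\vartheta)-a(\vartheta')|\bigr\},$$

where the absolute value may be inserted because $\vartheta$ and $\vartheta'$ can be swapped. Take $a=g$, apply the hypothesis, and move the expectation outside the supremum, which can only increase the value. By the same identity with $a=G$, the result is $\mathbb E\sup(H+\varepsilon G)$. □

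### A.2 ORACLE INEQUALITY AND COMPLEXITY BOUND

*Proof of Theorem 4.1, inequality (4.1).* Define

$$\Phi=\sup(\mathcal R-\hat{\mathcal R})+\inf(\hat{\mathcal R}+\mathrm{Pen})-2\mathfrak R_n .$$

By (2.1), $(\mathcal R+\mathrm{Pen})(\hat\vartheta)\le\Phi+2\mathfrak R_n+\varepsilon_{\rm opt}$, so it suffices to bound $\Phi$. Parts (i) and (ii) of Lemma 3.2 give $\mathbb E\sup\sum_j(\mathbb Eg_j-g_j)\le2\,\mathbb E\mathfrak R_n$. Hence

$$\mathbb E\Phi\le\mathbb E\inf(\hat{\mathcal R}+\mathrm{Pen})\le\inf(\mathcal R+\mathrm{Pen}).$$

Lemma 3.1 gives $0\le g_j\le B_\ell w_j$. Changing the outcomes of cluster $j$ thus moves the three terms of $\Phi$ by at most $B_\ell w_j$, $B_\ell w_j$, and $2B_\ell w_j$. Let $\mathbb E_j$ denote expectation given the first $j$ clusters, and put $d_j=\mathbb E_j\Phi-\mathbb E_{j-1}\Phi$. By independence, $d_j$ is an average of such changes, so $|d_j|\le c_j:=4B_\ell w_j$. Bounding the exponential by its chord on $[-c_j,c_j]$ and using $\mathbb E_{j-1}d_j=0$ yields

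$$\mathbb E_{j-1}e^{td_j}\le\cosh(tc_j)\le e^{t^2c_j^2/2}.$$

Iterating gives $\mathbb Ee^{t(\Phi-\mathbb E\Phi)}\le e^{t^2c^2/2}$, where $c=(\sum_jc_j^2)^{1/2}\le4B_\ell\sqrt{B_{\rm cl}/n}$. Markov's inequality with $t=\sqrt{2\log(1/\eta)}/c$ now shows that $\Phi\le\mathbb E\Phi+c\sqrt{2\log(1/\eta)}$ with probability at least $1-\eta$. □

*Proof of Theorem 4.1, inequality (4.2).* Put $\kappa=\sqrt{R_{\rm rel}}$. Let $\theta$ and $\xi$ stack the relation coefficients, and let $e_r$ be the $r$th coordinate vector. Then (2.2) reads $f_\vartheta(W)_h=\langle v_\vartheta,\phi(W,h)\rangle$, where

$$v_\vartheta=(\alpha_0,\ \theta/\kappa,\ \xi/\kappa,\ \beta,\ UV^\top),$$

$$\phi(W,h)=\bigl(1,\ \kappa\,e_r\otimes B_a(A+h),\ \kappa\,e_r\otimes B_c(\tau+h),\ x,\ \tilde zB_s(h)^\top\bigr).$$

Assumption 2 and $\|UV^\top\|_F\le\|U\|_F\|V\|_F$ give $\|v_\vartheta\|^2\le5b^4$ and $\|\phi(W,h)\|^2\le(2R_{\rm rel}+3)b^4$.

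Fix the sample. Independently for each subject $j$, draw $(k,h)$ uniformly from $\{1,\dots,m_j\}\times\{1,\dots,M\}$ and set $Z_j=Mw_j\,\phi(W_{jk},h)$. By Lemma 3.1,

$$|g_j(\vartheta)-g_j(\vartheta')|\le\frac1N\sum_{k,h}\bigl|\langle v_\vartheta-v_{\vartheta'},\phi(W_{jk},h)\rangle\bigr|=\mathbb E\bigl|\langle v_\vartheta-v_{\vartheta'},Z_j\rangle\bigr| .$$

Parts (iii) and (i) of Lemma 3.2, followed by Cauchy-Schwarz, give

$$\mathfrak R_n\le\mathbb E\sup_\vartheta\Bigl\langle v_\vartheta,\sum_j\varepsilon_jZ_j\Bigr\rangle\le\sqrt5\,b^2\Bigl(\mathbb E\Bigl\|\sum_j\varepsilon_jZ_j\Bigr\|^2\Bigr)^{1/2}.$$

The cross terms have mean zero, so the last expectation equals

$$\sum_j\mathbb E\|Z_j\|^2\le M^2(2R_{\rm rel}+3)\,b^4\sum_jw_j^2\le M^2(2R_{\rm rel}+3)\,b^4\,\frac{B_{\rm cl}}{n}.$$

This proves (4.2). □
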